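# A MEMORY–SAMPLE TRADE-OFF FOR STOCHASTIC VARIATIONAL INEQUALITIES WITH A MINTY SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples can be saved by storing and reusing samples in a nonmonotone stochastic variational inequality on $\mathbb R^d$. The sample operators are 1-Lipschitz and bounded by one at the origin, and their mean has a Minty solution in the unit ball. A method may hold $S$ samples at a time, compute anything from them, choose which ones to keep, and record $M$ bits per sample. For small $\varepsilon$ and $d\ge C\ln(M/\varepsilon)$, we prove that it needs $\Omega(\varepsilon^{-1}+S^{-1}\varepsilon^{-2})$ samples to reach mean squared residual $\varepsilon$. An algorithm with $O(d\ln(d/\varepsilon))$ bits of working memory attains this bound within a factor $O(d+\ln(1/\varepsilon))$, with no claim of computational efficiency. In logarithmic dimension, the trade-off is therefore determined up to one logarithm.

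**Keywords.** Lower bound; Memory; Minty solution; Sample complexity; Stochastic variational inequality.

## 1. Introduction

Fix a closed convex set $X\subseteq\mathbb R^d$ and a random operator $F(\cdot,\xi):\mathbb R^d\to\mathbb R^d$ with mean $G$. The stochastic variational inequality (SVI) asks for $x^*\in X$ such that
$$\langle G(x^*),x-x^*\rangle\ge0,\quad\forall x\in X.\tag{1.1}$$
A point $z\in X$ is a *Minty solution* if $\langle G(x),x-z\rangle\ge0$ for all $x\in X$. The existence of such a point is a common substitute for monotonicity. We use the natural residual $\mathfrak R(x)=\|x-\Pi_X(x-G(x))\|$ and seek $\hat x$ with $\mathbb E[\mathfrak R(\hat x)^2]\le\varepsilon$.

The two classical approaches treat samples in opposite ways. Sample average approximation (SAA) keeps all of them and solves the empirical problem [2]. Stochastic approximation (SA) uses each sample briefly and then forgets it [3].

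Liu and Qin [1] name low memory as an advantage of SA, and propose an inertial projection and contraction method under the Minty condition. Their method lies between the two approaches. Only two vectors pass from one iteration to the next, but each batch must be stored, because it is evaluated at several adaptively chosen points. For batch sizes of order $n^{1+a}$ with $a>1$, they state an oracle complexity of $O(\varepsilon^{-2-a})$. This suggests a question: what is the best that any method can do with a stored batch?

For pseudomonotone problems, order $\varepsilon^{-2}$ samples suffice up to logarithms [4, 5]. Alacaoglu and Kim [6] obtain this order under a weak Minty condition without bounded variance, and ask whether it can be improved. For monotone problems, Chen and Luo [7] reach order $\varepsilon^{-1}$ up to logarithms. Lee and Kim [8] reach $O(\varepsilon^{-1})$ while holding one Lipschitz sample at a time, so storage cannot improve the exponent in the monotone case.

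Lower bounds under memory constraints are known for estimation and learning [9, 10, 11], and for the query complexity of convex problems [12, 13, 14]. We know of none for SVIs. Query lower bounds do not settle our question, since a stored sample may be evaluated everywhere.

Our contributions, all under Assumption 2.1, are the following.

(i) For small $\varepsilon$ and $d\ge C\ln(M/\varepsilon)$, a method that holds $S$ samples and records $M$ bits per sample needs $\Omega(\varepsilon^{-1}+S^{-1}\varepsilon^{-2})$ samples. This holds without constraints, with unlimited computation, and with data-dependent choice of the stored samples.

(ii) An algorithm that solves nonmonotone empirical subproblems attains this number of samples within a factor $O(d+\ln(1/\varepsilon))$.

(iii) When $d$ is a large multiple of $\ln(1/\varepsilon)$ and $M$ satisfies (5.1), the best sample exponent for the batch schedule of [1] is exactly $1+1/(2a+3)$.

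Several ingredients are borrowed. The field in Lemma 4.2 is a version of the path construction of Hirsch, Papadimitriou and Vavasis [15], with codes used as by Rubinstein [16]. Babichenko and Rubinstein [17] used such paths for communication lower bounds. Paths hidden in weak noise were studied in [18]. Estimate (4.4) expresses the hide-and-seek principle of Shamir [9]. The algorithm combines the hybrid proximal extragradient step [19] with the empirical similarity idea of [20, 21]. The new steps are the proof that a noisy path stays hidden from an adaptively managed buffer, and the scaling that turns this into a nearly tight bound with an exact Minty solution.

Section 2 defines the model. Section 3 analyzes the algorithm, and Section 4 proves the lower bound. Section 5 applies both results to specific sampling schemes, and Section 6 concludes.

## 2. Preliminaries

The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants, and $C$ may change from line to line. We write $N_X(y)$ for the normal cone of $X$ at $y$, and put $\bar d=d+\ln(1/\varepsilon)$.

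**Assumption 2.1.**

(i) $X$ is closed and convex, and $0\in X$.

(ii) $F$ is measurable, every $F(\cdot,\xi)$ is 1-Lipschitz, and $\|F(0,\xi)\|\le1$.

(iii) There is a Minty solution $z$ with $\|z\|\le1$.

These problems form a normalized subclass of those considered in [1].

**Definition 2.1.** Let $N,S,M$ be positive integers. An *$(N,S,M)$-method* has an independent random seed, a buffer and a tape. The last two are initially empty. For $t=1,\dots,N$, it performs three actions.

(a) It draws an independent sample $\xi_t$ and puts it in the buffer.

(b) It appends an $M$-bit word to the tape. The word is any measurable function of the seed, the tape, and the entire maps $F(\cdot,\xi_i)$ in the buffer.

(c) If $t<N$, it permanently discards samples, chosen as a function of the seed and the tape, so that at most $S-1$ remain.

The output $\hat x$ is any measurable function of the seed, the final tape and the maps in the final buffer.

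**Remark 2.1.** The model includes mini-batch methods with line search and inertia, run in finite precision with batches of size at most $S$. It also includes sliding windows, replay buffers and, for $S=N$, SAA. Exact arithmetic is treated in Corollary 4.1.

We use Hoeffding's inequality and a case of Dudley's tail bound.

**Lemma 2.1.** [22, Theorems 2.2.6 and 8.1.6]

(i) *If $V_1,\dots,V_k$ are independent and $|V_i|\le b$, then $\mathbb P(\sum_i(V_i-\mathbb EV_i)\ge t)\le e^{-t^2/(2kb^2)}$ for $t>0$.*

(ii) *Let $(V_p)$ be a continuous process indexed by a compact subset of the ball of radius 2 in $\mathbb R^k$. Suppose that $\mathbb P(|V_p-V_q|\ge t)\le2e^{-t^2/(\sigma^2\|p-q\|^2)}$ for all $p\ne q$ and $t>0$. Then, for each $t>0$, $\sup_{p,q}|V_p-V_q|\le C\sigma(\sqrt k+t)$ with probability at least $1-2e^{-t^2}$.*

**Lemma 2.2.** *Let Assumption 2.1 hold and let $\hat F$ be the mean of $S$ independent sample operators. Fix $x\in\mathbb R^d$ and $\varrho,t>0$. With probability at least $1-2e^{-t^2}$,*
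$$\sup_{\|y-x\|\le\varrho}\|(G-\hat F)(y)-(G-\hat F)(x)\|\le C_0\varrho\,\frac{\sqrt d+t}{\sqrt S}.$$

*Proof.* On the product of two unit balls, the function
$$(p,w)\mapsto\varrho^{-1}\langle w,F(x+\varrho p,\xi)-F(x,\xi)\rangle$$
is $\sqrt2$-Lipschitz and vanishes at the origin. By Lemma 2.1(i), its centered empirical mean satisfies the hypothesis of Lemma 2.1(ii) with $k=2d$ and $\sigma=2/\sqrt S$. □

## 3. A Buffered Algorithm and Its Convergence Analysis

A stored batch predicts the increments of $G$ with error about $\sqrt{\bar d/S}$ per unit distance. This permits an implicit step of size about $\sqrt{S/\bar d}$. Put $X'=\{x\in X:\|x\|\le2\}$.

**Algorithm 1**

*Step 1.* Choose an integer $P\ge5$. Set $x_1=0$, $k=1$, and
$$\gamma=\frac{\sqrt S}{4C_0(\sqrt d+\sqrt{2\ln P})},\qquad R=\lceil P/\gamma^2\rceil.$$

*Step 2.* Let $g_k$ be the mean of $F(x_k,\xi)$ over $P$ fresh samples, read one at a time.

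*Step 3.* Store $S$ fresh samples, with mean operator $\hat F_k$, and define
$$H_k(y)=g_k+\hat F_k(y)-\hat F_k(x_k)+(y-x_k)/\gamma.$$
Find $y_k\in X'$ such that $\nu_k:=-H_k(y_k)\in N_{X'}(y_k)$. Empty the buffer.

*Step 4.* Let $g_k'$ be the mean of $F(y_k,\xi)$ over $P$ fresh samples, read one at a time. Set
$$x_{k+1}=\Pi_{X'}\big(x_k-\gamma(g_k'+\nu_k)\big).$$

*Step 5.* If $k<R$, increase $k$ and return to Step 2. Otherwise output $y_{k_*}$, where $k_*$ was drawn uniformly from $\{1,\dots,R\}$ in advance.

**Remark 3.1.** The variational inequality in Step 3 has a solution because $X'$ is compact and convex and $H_k$ is continuous. We take the lexicographically least solution, which is a measurable choice. The subproblem need not be monotone, and we count only the samples that it uses.

**Lemma 3.1.** *Let Assumption 2.1 hold. If $y\in X'$ and $v\in G(y)+N_{X'}(y)$, then $\langle v,y-z\rangle\ge0$ and $\mathfrak R(y)\le4\|v\|$.*

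*Proof.* Since $0\in X$ is interior to the ball, the sum rule for normal cones gives $v=G(y)+\nu+ty$. Here $\nu\in N_X(y)$, $t\ge0$, and $t=0$ unless $\|y\|=2$. Both $G(y)$ and $\nu$ have nonnegative inner product with $y-z$. Hence
$$3\|v\|\ge\langle v,y-z\rangle\ge t\langle y,y-z\rangle\ge\|ty\|.$$
As $y=\Pi_X(y+\nu)$, we get $\mathfrak R(y)\le\|G(y)+\nu\|\le4\|v\|$. □

**Proposition 3.1.** *Under Assumption 2.1, Algorithm 1 satisfies $\mathbb E[\mathfrak R(y_{k_*})^2]\le C/P$.*

*Proof.* Put $\Delta_k(y)=(G-\hat F_k)(y)-(G-\hat F_k)(x_k)$. Then
$$v_k:=G(y_k)+\nu_k=(x_k-y_k)/\gamma+e_k,\qquad e_k:=G(x_k)-g_k+\Delta_k(y_k).$$

Condition on $x_k$. Apply Lemma 2.2 with $t^2=2\ln P$ to all radii $5\cdot2^{-j}\ge P^{-1/2}$, $j\ge0$. There are at most $P$ of them. Thus, with probability at least $1-2/P$,
$$\|\Delta_k(y)\|\le\|y-x_k\|/(2\gamma)\quad\text{whenever }P^{-1/2}\le\|y-x_k\|\le5.$$
We always have $\|\Delta_k(y)\|\le2\|y-x_k\|$. Since $\|x_k\|\le3$, we also have $\|y_k-x_k\|\le5$ and $\mathbb E\|g_k-G(x_k)\|^2\le16/P$. Therefore
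$$\|e_k\|\le\|x_k-y_k\|/(2\gamma)+\vartheta_k\quad\text{with}\quad\mathbb E\vartheta_k^2\le C/P.\tag{3.1}$$

Expanding the square gives
$$\|x_k-\gamma v_k-z\|^2=\|x_k-z\|^2-2\gamma\langle v_k,y_k-z\rangle-\|x_k-y_k\|^2+\gamma^2\|e_k\|^2.$$
The error $g_k'-G(y_k)$ is conditionally centered, with second moment at most $9/P$. Lemma 3.1 and (3.1) now yield
$$\mathbb E\|x_{k+1}-z\|^2\le\mathbb E\|x_k-z\|^2-\tfrac12\mathbb E\|x_k-y_k\|^2+C\gamma^2/P.\tag{3.2}$$
Sum over $k$ and use $\|v_k\|\le3\|x_k-y_k\|/(2\gamma)+\vartheta_k$. This gives
$$\mathbb E\|v_{k_*}\|^2\le C\Big(\frac1{R\gamma^2}+\frac1P\Big)\le\frac CP.$$
Lemma 3.1 finishes the proof. □

**Theorem 3.1.** *Let $0<\varepsilon\le1/2$ and $S\ge1$. For each $X$ there is an $(N,S,M)$-method with*
$$N\le C\bar d\Big(\frac1\varepsilon+\frac1{S\varepsilon^2}\Big),\qquad M\le Cd\ln(d/\varepsilon),$$
*that achieves $\mathbb E[\mathfrak R(\hat x)^2]\le\varepsilon$ under Assumption 2.1. It reads only the last word of its tape.*

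*Proof.* By using only part of the buffer, we may assume $S\le\bar d/\varepsilon$. Take $P=\lceil C/\varepsilon\rceil$ in Proposition 3.1. Then $R\le C\bar d/(S\varepsilon)$, and $N=R(2P+S)$ has the stated size.

Besides the buffer, the method stores $x_k,y_k,\nu_k$, one running sum and the output. Round each stored vector to within $\varsigma\le1$. In the analysis, let $y_k,\nu_k$ denote the exact solution of Step 3 for the stored $x_k,g_k$.

The bound $\|x_k\|\le3$ still holds. Rounding perturbs $g_k$ and the output by $O(\varsigma)$, and $x_{k+1}$ by $O((1+\gamma)\varsigma)$. Take
$$\varsigma=\min\Big\{P^{-1/2},\frac{\gamma^2}{(1+\gamma)P}\Big\}.$$
Then (3.1) and (3.2) persist with larger absolute constants. So does Proposition 3.1, because $\mathfrak R$ is 3-Lipschitz. Both $1/\varsigma$ and the norms of the stored vectors are polynomially bounded in $d/\varepsilon$, which gives the bound on $M$. □

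## 4. Complexity Analysis and Lower Bounds

We first hide a long path in tables of random signs and show that its endpoint cannot be guessed. We then build an SVI in which every approximate solution nearly identifies that endpoint.

Let $n$ exceed a sufficiently large absolute constant, and put
$$K=2^n,\quad\Lambda=K^{1/100},\quad J=2N+1,\quad T=Jn,\quad\beta=\beta_0/\sqrt S.$$
We assume $N,M\le\Lambda$. The absolute constant $\beta_0$ is small enough for Lemma 4.1 below and for
$$\Lambda^{-1/4}\le(1-\beta)^n\le(1+\beta)^n\le\Lambda^{1/4}.\tag{4.1}$$

Let $\omega$ be uniform in $\{0,1\}^T$, and set $\omega_i=0$ for $i\le0$. Its *windows* are $u_k=(\omega_{k-n+1},\dots,\omega_k)$. A *table* is an array $Y=(Y_{k,u})$ of signs, with rows $1\le k\le T$ and columns $u\in\{0,1\}^n$. Given $\omega$, tables are independent and have independent entries, with
$$\mathbb E[Y_{k,u}\mid\omega]=\beta\,\mathbf 1\{u=u_k\}.$$

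Cut $\omega$ into $n$-bit blocks $b_1,\dots,b_J$, so that $b_J=u_T$, and let $b_0=0$. For a *route* $r\in\{0,1\}^{2n}$ and $1\le j\le J$, define the set of positions
$$E_j(r)=\big\{\big((j-1)n+i,\ (r_{i+1},\dots,r_{i+n})\big):1\le i\le n\big\}.$$
The biased positions are exactly those in the sets $E_j(r^j)$, where $r^j=(b_{j-1},b_j)$. For a list $\mathbf Y$ of tables, put
$$\ell_j(r,\mathbf Y)=\prod_{Y\in\mathbf Y}\ \prod_{e\in E_j(r)}(1+\beta Y_e).$$
Given $\omega$, one table has density $\prod_j\ell_j(r^j,Y)$ with respect to uniform signs.

Call $r$ *exceptional* for $(j,\mathbf Y)$ if $\ell_j(r,\mathbf Y)\notin[\Lambda^{-1/4},\Lambda^{1/4}]$. Call $\mathbf Y$ *regular* if, for every $j$, at most a fraction $K^{-1/2}$ of the routes are exceptional. A method can create exceptional routes by selecting samples. The next lemma shows that it cannot create many.

**Lemma 4.1.** *With probability at least $1-2J/K$, every sublist of at most $S$ of the $N$ sampled tables is regular.*

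*Proof.* Fix $\omega$, the indices of the sublist, $j$ and $r$. Then $\ln\ell_j$ is a sum of at most $nS$ independent terms. Each is bounded by $2\beta$ and has mean at most $\beta^2$ in absolute value. Since $nS\beta^2=n\beta_0^2$ and $\ln\Lambda^{1/4}=n\ln2/400$, Lemma 2.1(i) shows that $r$ is exceptional with probability at most $K^{-3}$ if $\beta_0$ is small.

These events are independent for routes with disjoint sets $E_j(r)$. Hence the probability that some sublist and some $j$ have $N$ disjoint exceptional routes is at most
$$2^NJK^{2N}K^{-3N}\le2J/K.$$
Outside this event, a maximal disjoint family of exceptional routes covers fewer than $Nn$ positions, and every exceptional route contains one of them. Each such position belongs to a fraction $1/K$ of the routes. Finally, $Nn/K\le K^{-1/2}$. □

**Proposition 4.1.** *An $(N,S,M)$-method whose samples are these tables guesses $u_T$ with probability at most $K^{-1/8}$.*

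*Proof.* Fix the seed and append the guess to the last word. We may assume that the method discards one table whenever it must, and no others, since extra tables can be ignored. After the guess, let it discard the remaining tables one by one. The run then consists of $N$ insertions, $N$ writings and $N$ discards in a fixed order. Which table is discarded still depends on the tape.

*Step 1: densities.* The state is $(\omega,\pi,\mathbf Y)$, where $\pi$ is the tape and $\mathbf Y$ is the buffer. Densities and $L^1$ norms refer to uniform probability on $\omega$ and $\mathbf Y$, and to counting measure on $\pi$. The three operations act as follows.

- Inserting $Y$ multiplies the density by $\prod_j\ell_j(r^j,Y)$.
- Writing multiplies it by the indicator that the new word is the prescribed one.
- Discarding applies the uniform average $\mathbb E_Y$ over the table named by $\pi$.

Before each insertion and after each discard, we also multiply by the indicator that the buffer is regular. By Lemma 4.1, this removes total mass at most $2J/K$. All these operations are linear and do not increase the $L^1$ norm.

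Let $\bar\ell_j$ be $\ell_j$ clipped to $[\Lambda^{-1/2},\Lambda^{1/2}]$. A function has *level $q$* if it is of the form
$$g(b_1,\dots,b_q,\pi,\mathbf Y)\prod_{j>q}\bar\ell_j(r^j,\mathbf Y),\qquad g\ge0.$$
The initial density has level 0, and writing preserves the level. We show that an insertion or a discard raises the level by one, up to a small error.

*Step 2: replacing one factor.* Let $Y$ be the table being inserted or discarded, and let $\mathbf Y$ now denote the rest of the buffer. Put
$$\alpha_j=\bar\ell_j(r^j,\mathbf Y),\qquad\alpha_j'=\alpha_j\,\ell_j(r^j,Y),\qquad\alpha_j''=\bar\ell_j(r^j,(\mathbf Y,Y)).$$
By (4.1), all three lie in $[\Lambda^{-1},\Lambda]$, and $\alpha_j'=\alpha_j''$ unless $r^j$ is exceptional for $(j,\mathbf Y)$. Consider
$$f=g(b_1,\dots,b_q,\pi,\mathbf Y,Y)\prod_{i>q}D_i,\qquad D_i\in\{\alpha_i,\alpha_i',\alpha_i''\},\tag{4.2}$$
where $g\ge0$ vanishes unless $\mathbf Y$ is regular.

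For $j\ge q+2$, write $f=f_0D_{j-1}D_jD_{j+1}$, with $D_{J+1}=1$. Then $f_0$ does not depend on $r^j$, and $0\le f_0\le\Lambda^3f$. By regularity, exchanging $\alpha_j'$ and $\alpha_j''$ changes $f$ in $L^1$ by at most
$$\Lambda^3K^{-1/2}\|f_0\|_1\le\Lambda^6K^{-1/2}\|f\|_1.\tag{4.3}$$

Next we estimate the effect on $\mathbb E_Yf$ of replacing $\alpha_j'$ by $\alpha_j$. With $k,k'$ ranging over the rows $(j-1)n+1,\dots,jn$,
$$\alpha_j'-\alpha_j=\sum_kY_{k,u_k}\,\beta\alpha_j\prod_{k'<k}(1+\beta Y_{k',u_{k'}}).$$
After multiplication by $D_{j-1}D_{j+1}$, the coefficient of $Y_{k,u_k}$ is at most $\Lambda^3$. It does not depend on the row $y=(Y_{k,u})_u$. Moreover, $u_k$ is uniform when $r^j$ is uniform.

Fix all arguments of $f_0$ other than $y$, and let $s_u\in\{\pm1\}$ be the sign of $\mathbb E_y[f_0y_u]$. By Lemma 2.1(i),
$$\frac1K\sum_u|\mathbb E_y[f_0y_u]|=\mathbb E_y\Big[f_0\,\frac1K\sum_us_uy_u\Big]\le K^{-1/4}\mathbb E_yf_0+\|f_0\|_\infty e^{-\sqrt K/2}.\tag{4.4}$$
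Integrate over the remaining variables and sum over $k$. There are at most $2^{NM+n}$ tapes, so the replacement changes $\mathbb E_Yf$ in $L^1$ by at most
$$n\Lambda^6\Big(K^{-1/4}\|f\|_1+2^{NM+n}\|f\|_\infty e^{-\sqrt K/2}\Big).\tag{4.5}$$

*Step 3: following the run.* An insertion turns a function of level $q$ into (4.2) with all $D_i=\alpha_i'$. Replace $\alpha_j'$ by $\alpha_j''$ for each $j\ge q+2$, and absorb $\alpha_{q+1}'$ into $g$. The result has level $q+1$.

A discard produces $\mathbb E_Yf$, where $f$ is (4.2) with all $D_i=\alpha_i''$. For each $j\ge q+2$, replace $\alpha_j''$ by $\alpha_j'$ and then by $\alpha_j$. The result is
$$\mathbb E_Y[g\,\alpha''_{q+1}]\prod_{j>q+1}\alpha_j,$$
which also has level $q+1$.

The whole run uses at most $3NJ\le9\Lambda^2$ replacements. Each multiplies the supremum by at most $\Lambda^2$, and each insertion multiplies it by at most $\Lambda^J$. Thus $\|f\|_\infty\le\Lambda^{7NJ}$ throughout, and
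$$\ln\big(2^{NM+n}\|f\|_\infty\big)\le CnK^{1/50}=o(\sqrt K).$$
While $\|f\|_1\le2$, both (4.3) and (4.5) are therefore at most $K^{-1/6}$. A replacement changes the mass by at most its error. By induction, the mass stays below 2 and the total error is at most $9\Lambda^2K^{-1/6}\le K^{-1/7}$.

The final approximation has level $2N=J-1$ and an empty buffer. It does not depend on $b_J=u_T$, so it gives mass at most $2/K$ to a correct guess. The true probability is at most $2/K+K^{-1/7}+2J/K\le K^{-1/8}$. □

We now represent the path by a vector field. Put $m=100n$. By Lemma 2.1(i) and a union bound, there are $K^2$ *code vectors* in $\{\pm m^{-1/2}\}^m$ whose pairwise inner products are at most $1/4$ in absolute value. A point on a segment between two code vectors has squared norm at least $3/8$. Consequently,
$$\text{two such segments with no common endpoint are at distance at least }1/2.\tag{4.6}$$
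This includes degenerate segments. Let $\mathcal I$ consist of all table positions $(k,u)$ and the extra index $(0,0)=(0,u_0)$.

**Lemma 4.2.** *There are sets $U_{k,u}\subset\mathbb R^{m+2}$, maps $\phi_{k,u}:\mathbb R^{m+2}\to\mathbb R^{m+2}$ for $(k,u)\in\mathcal I$, and a unit vector $\mathbf t_0$, all independent of $\omega$, with the following properties.*

(i) *Each $\phi_{k,u}$ vanishes outside $U_{k,u}$, is bounded by $C$, and is $C$-Lipschitz. Each point lies in at most 39 of the sets.*

(ii) *The field $W(x)=x+\sum_{k=0}^T\phi_{k,u_k}(x)$ satisfies $W(0)=-\mathbf t_0$, and $\|W(x)\|\ge1/40$ for all $x\notin U_{T,u_T}$.*

*Proof.* Choose distinct code vectors $e(j,v)$ for $1\le j\le T+1$ and $v\in\{0,1\}^{n-2}$. Put $e(j,v)=e(1,v)$ for $j\le0$. Let $u^-,u^0,u^+$ be the three consecutive substrings of $u$ of length $n-2$. Let $\kappa_{k,u}$ be the piecewise linear path with values
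$$e(k-1,u^-),\quad e(k,u^0),\quad e(k+1,u^+)$$
at times $k-1,k,k+1$. Identify $\mathbb R^{m+2}$ with $\mathbb C\times\mathbb R^m$, and set
$$\Gamma_{k,u}(s)=\big(\mathrm e^{\mathrm is}-1,\ \kappa_{k,u}(s)-e(1,0)\big),\qquad\mathbf t(s)=(\mathrm i\mathrm e^{\mathrm is},0),\qquad\mathbf t_0=\mathbf t(0).$$
With $h=1/20$, define
$$U_{k,u}=\{\Gamma_{k,u}(s)+\nu:\ |s-k|\le1,\ \nu\perp\mathbf t(s),\ \|\nu\|\le4h\}.$$
If $w$ is the complex coordinate of such a point, then $|w+1|\ge4/5$ and $s$ is an argument of $w+1$. Hence $s$ and $\nu$ are $C$-Lipschitz functions on $U_{k,u}$.

We use three continuous piecewise linear profiles, interpolated linearly between the stated ranges.

- $A=1$ on $[0,2h]$ and $A=0$ on $[3h,4h]$.
- $B=-1$ on $[0,h]$, $B=2$ on $[2h,3h]$, and $B(4h)=0$.
- $\chi_k(s)=\max\{0,1-|s-k|\}$ for $k\ge1$, while $\chi_0=1$ on $[-h,0]$ and $\chi_0=0$ outside $(-2h,1)$.

On $U_{k,u}$, put
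$$\phi_{k,u}(x)=\chi_k(s)\big(B(\|\nu\|)\,\mathbf t(s)-A(\|\nu\|)\,\Gamma_{k,u}(s)\big).$$
This vanishes on the boundary, so its extension by zero is bounded and Lipschitz with absolute constants.

Since $8h<1/2$, (4.6) shows that intersecting sets have paths $\kappa_{k,u}$ with a common code vector. Each path uses at most three code vectors, and each code vector occurs in at most 13 paths. This proves (i).

The curves $\Gamma_{k,u_k}$ agree on their overlaps and form one curve $\Gamma$ on $[-1,T+1]$. A point has at most one representation $\Gamma(s)+\nu$ as above. Indeed, two different values of $s$ would differ by at least $2\pi$ and use disjoint code vectors, contrary to (4.6). For a point with such a representation,
$$W=\nu+(1-\chi A)\Gamma+\chi B\,\mathbf t,\qquad\langle\Gamma(s),\mathbf t(s)\rangle=\sin s,$$
where $\chi=\sum_k\chi_k$ equals 1 on $[-h,T]$. For $|s|\le1$, the $\mathbb R^m$ component of $\Gamma(s)$ is zero. In particular, $W(0)=-\mathbf t_0$, and $U_{0,0}$ contains the ball of radius $h$ about the origin.

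If $x$ has no representation, then $\|W(x)\|=\|x\|\ge h$. Otherwise, $x\notin U_{T,u_T}$ implies $s\le T$, and there are three cases.

*Case 1: $s\le-2h$.* Here $\chi=0$, so $|\langle W,\mathbf t\rangle|=|\sin s|\ge h$.

*Case 2: $|s|\le2h$.* The component of $\Gamma$ orthogonal to $\mathbf t$ has norm $1-\cos s\le h/2$. If $\|\nu\|\ge h$, this gives $\|W\|\ge h/2$. If $\|\nu\|\le h$, then
$$\langle W,\mathbf t\rangle=(1-\chi)\sin s-\chi\le-h/2,$$
because $\chi<1$ only when $s<-h$.

*Case 3: $2h\le s\le T$.* Here $\chi=1$.

- If $\|\nu\|\le2h$, then $W=\nu+B\mathbf t$, which has norm at least $h$.
- If $2h\le\|\nu\|\le3h$, then $\langle W,\mathbf t\rangle=(1-A)\sin s+2\ge1$.
- If $\|\nu\|\ge3h$ and $s\le2$, then $\langle W,\mathbf t\rangle=\sin s+B\ge h$.
- If $\|\nu\|\ge3h$ and $s\ge2$, then the $\mathbb R^m$ component of $W$ has norm at least $1/2-4h$, by (4.6).

In every case $\|W\|\ge h/2=1/40$. □

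The origin fails to be a Minty solution of $W$ only by a bounded amount. In the next proof, a weak drift in additional coordinates compensates for this defect.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le c$, $M\le\varepsilon2^{cd}$ and $X=\mathbb R^d$. Suppose that an $(N,S,M)$-method achieves $\mathbb E[\mathfrak R(\hat x)]\le\sqrt\varepsilon$ on every problem satisfying Assumption 2.1. Then*
$$N\ge c\Big(\frac1\varepsilon+\frac1{S\varepsilon^2}\Big).$$
*In particular, this holds if the method achieves $\mathbb E[\mathfrak R(\hat x)^2]\le\varepsilon$.*

*Proof.* Take $n=\lfloor(d-2)/200\rfloor$. For small $c$, the hypotheses ensure that $n$ is large and that $M,\varepsilon^{-2}\le\Lambda$. We use variables $(x,y)\in\mathbb R^{m+2}\times\mathbb R^m$, and let the operator be zero in any remaining coordinates.

*Step 1: the problem.* Suppose for now that $N\le\Lambda$. Let $\Pi$ be the projection onto the unit ball. By Lemma 4.2, $W(x)-x$ is bounded and Lipschitz. Hence there is an absolute constant $C_1\ge1$ such that
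$$\|W(x)-x+\mathbf t_0\|\le C_1\|\Pi x\|.$$
With $V(x)=\mathbf t_0+C_1\Pi x$, it follows that
$$\langle W(x),x\rangle\ge-C_1^2,\qquad\langle W(x)+V(x),x\rangle\ge0.\tag{4.7}$$

Choose distinct code vectors $z_u$ for $u\in\{0,1\}^n$. Let $\psi_u(y)$ be $2-4\|y-z_u\|$ clipped to $[0,1]$. These functions have disjoint supports. Let $0<\rho\le1$ be such that
$$\delta:=16C_1^2\beta\rho^2\le1.$$

A sample is $\xi=(Y,Z)$, where $Y$ is a table. Given $\omega$, the vector $Z\in\{\pm m^{-1/2}\}^m$ is independent of $Y$, has independent coordinates, and has mean $\delta z_{u_T}$. With $\bar x=x/\rho$, define
$$\begin{aligned}\tilde F_1&=\beta\rho\big(\bar x+\phi_{0,0}(\bar x)\big)+\rho\sum_{k\ge1,\,u}Y_{k,u}\phi_{k,u}(\bar x)+\rho\sum_uY_{T,u}\psi_u(y)V(\bar x),\\ \tilde F_2&=\delta y-Z.\end{aligned}\tag{4.8}$$
The map $\tilde F=(\tilde F_1,\tilde F_2)$ is a fixed function of $(Y,Z)$, and only the law of the sample depends on $\omega$.

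At any point, at most 40 terms of the two sums are nonzero. Hence $\tilde F(\cdot,\xi)$ is $C_2$-Lipschitz and $\|\tilde F(0,\xi)\|\le C_2$, for an absolute constant $C_2\ge1$. Put $F=\tilde F/C_2$. Its mean satisfies
$$C_2G(x,y)=\Big(\beta\rho\big[W(\bar x)+\psi_{u_T}(y)V(\bar x)\big],\ \delta(y-z_{u_T})\Big).$$

For the unit vector $z=(0,z_{u_T})$,
$$C_2\langle G(x,y),(x,y)-z\rangle=\beta\rho^2\big\langle W(\bar x)+\psi_{u_T}(y)V(\bar x),\bar x\big\rangle+\delta\|y-z_{u_T}\|^2.$$
If $\|y-z_{u_T}\|\le1/4$, then $\psi_{u_T}(y)=1$, and both terms are nonnegative by (4.7). Otherwise the first term is at least $-C_1^2\beta\rho^2=-\delta/16$, and the second is at least $\delta/16$. Thus $z$ is a Minty solution, and Assumption 2.1 holds for every $\omega$.

*Step 2: the case $S\le c_1/\varepsilon$.* Choose $\rho=80C_2\sqrt\varepsilon/\beta$. Then $\delta=C_3\varepsilon\sqrt S$ with $C_3\ge1$, and $\rho,\delta\le1$ if $c_1$ is a small absolute constant. Suppose, for a contradiction, that $N\delta^2\le1/2000$. Then $N\le\varepsilon^{-2}\le\Lambda$, so Step 1 applies.

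For the output $(x,y)$, form the list
$$\mathcal L=\{u:\ x/\rho\in U_{T,u}\ \text{ or }\ \psi_u(y)>0\}.$$
It has at most 40 elements. If $u_T\notin\mathcal L$, Lemma 4.2(ii) gives
$$\mathfrak R(x,y)=\|G(x,y)\|\ge\frac{\beta\rho}{40C_2}=2\sqrt\varepsilon.$$
By Markov's inequality, $\mathbb P(u_T\in\mathcal L)\ge1/2$.

Let $\mathbb P_0$ be the law under which the $N$ vectors $Z$ are instead uniform and independent of everything else. They can then be treated as part of the seed. Applying Proposition 4.1 to a uniformly chosen element of $\mathcal L$ (any guess if $\mathcal L$ is empty), we get $\mathbb P_0(u_T\in\mathcal L)\le40K^{-1/8}$.

The likelihood ratio $d\mathbb P/d\mathbb P_0$ has second moment $(1+\delta^2)^{mN}\le e^{n/20}$ under $\mathbb P_0$. The Cauchy–Schwarz inequality yields
$$\tfrac14\le\mathbb P(u_T\in\mathcal L)^2\le40\,e^{n/20}\,2^{-n/8},$$
which is false for large $n$. Therefore $N\ge c_2/(S\varepsilon^2)$ for an absolute $c_2>0$. This is at least $c_2/(c_1\varepsilon)$, so the claim follows in this case.

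*Step 3: the case $S>c_1/\varepsilon$.* Let $S_0=\lfloor c_1/\varepsilon\rfloor$, which is at least $c_1/(2\varepsilon)$ when $c\le c_1$. Either $N>S_0$, or the method is an $(N,S_0,M)$-method and Step 2 applies. In both cases $N=\Omega(1/\varepsilon)$. Since $1/(S\varepsilon^2)<1/(c_1\varepsilon)$, the theorem follows. □

**Corollary 4.1.** *Consider a method with exact arithmetic and unlimited working memory. Suppose that it holds at most $S$ samples at a time and accesses them only through at most $Q$ point evaluations in total. If $\varepsilon\le c$ and $Qd\le\varepsilon2^{cd}$, the conclusion of Theorem 4.1 holds for this method.*

*Proof.* A value of (4.8) is determined by the query point, the vector $Z$, and at most 40 entries of $Y$ whose positions depend only on that point. Record these $m+40\le d$ signs for each evaluation. The seed and this record determine all queries, answers and decisions. On the problems used above, the method is thus an $(N,S,Qd)$-method. □

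**Remark 4.1.** Some restriction on $M$ is necessary. With $\varepsilon^{-O(d)}$ bits, a method with $S=1$ can tabulate the running mean on a grid and imitate SAA. The samples in (4.8) contain $2^{\Theta(d)}$ signs and are too large to be copied onto the tape. We prove no lower bound for samples with short descriptions.

## 5. Examples

In this section $\varepsilon\to0$ and, for a fixed constant $A_0$,
$$d\le A_0\ln(1/\varepsilon),\qquad Cd\ln(d/\varepsilon)\le M\le\varepsilon2^{cd}.\tag{5.1}$$
Any fixed positive power $M=\lceil\varepsilon^{-p}\rceil$ is allowed once $d$ is a sufficiently large multiple of $\ln(1/\varepsilon)$.

**Example 5.1.** Let $S=\lceil\varepsilon^{-b}\rceil$ with $0\le b\le1$. By Theorems 3.1 and 4.1, the optimal number of samples lies between
$$\Omega(\varepsilon^{b-2})\quad\text{and}\quad O\big(\varepsilon^{b-2}\ln(1/\varepsilon)\big).$$
The endpoints $b=0$ and $b=1$ correspond to SA and SAA.

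The case $b=0$ also bears on the question in [6]. The problems (4.8) are unconstrained and have uniformly bounded noise. By Corollary 4.1, order $\varepsilon^{-2}$ oracle calls are necessary for methods that keep a bounded number of samples. This includes recursive variance reduction, which evaluates each sample at two points.

**Example 5.2.** Take the schedule of [1, Theorem 4.2], in which the $j$th batch has size $N_0\lceil(j+2)^{1+a}\rceil$ for fixed $N_0$ and $a>1$. Allow any computation on the current batch, with $M$ bits passed to the next iteration. Constants here may depend on $a$, $N_0$ and $A_0$.

After $k$ iterations, $N\asymp k^{2+a}$ and $S\asymp k^{1+a}$. Theorem 4.1 forces $k^{2a+3}=\Omega(\varepsilon^{-2})$. Hence
$$N=\Omega\big(\varepsilon^{-1-1/(2a+3)}\big).\tag{5.2}$$

Conversely, let $k=\lceil(\bar d/\varepsilon^2)^{1/(2a+3)}\rceil$ and $S=\lceil k^{1+a}\rceil$. Then $S\le1/\varepsilon$ for small $\varepsilon$. Skip the first $k$ batches, and run Algorithm 1 using $S$ samples from each later batch. This takes
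$$R\big(2\lceil P/S\rceil+1\big)=O\big(\bar d/(S\varepsilon)^2\big)=O(k)$$
further batches. The total number of samples drawn is $O(k^{2+a})$, which matches (5.2) within a logarithmic factor.

Under (5.1), the sample exponent $2+a$ stated in [1] can therefore be lowered to $1+1/(2a+3)$ with the same batches. No choice of inertia, line search or update rule in this model lowers it further.

## 6. Conclusion

For Lipschitz SVIs with a Minty solution, in the regime (5.1) and for $S\le1/\varepsilon$, the optimal product of samples stored and samples drawn is $\varepsilon^{-2}$ up to one logarithm. Storage thus changes the sample exponent, which it does not do for monotone problems. The lower bound also holds in all larger dimensions, where our upper bound exceeds it by a factor of order $d$. We have not determined the exact dependence on $d$, and the upper bound counts samples rather than operator evaluations or running time.
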